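\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}

\DeclareMathOperator{\meas}{meas}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\Uad}{U_\textup{ad}}
\newcommand{\uopt}{\bar u}
\newcommand{\popt}{\bar p}
\newcommand{\Ik}{\mathcal I_k}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}

\title{A short error analysis for variational discretization of a parabolic
bang-bang problem with located controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract:}
We study a tracking problem for the heat equation on a convex polygonal or
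polyhedral domain. The control is box-constrained, depends on time only, and
acts through a profile in $H^1_0$. The problem is regularized with a Tikhonov
parameter $\alpha\ge0$ and discretized variationally, with a Petrov--Galerkin
scheme of step size $k$ and linear finite elements of mesh size $h$. For
sufficiently regular data, and under a measure condition with exponent $\kappa$
on the whole time interval, we show that the $L^1$ error of the control is
$O((\alpha+h^2+k^2)^\kappa)$. This contains the bang-bang estimate of
von Daniels and Hinze and removes the negative power of $\alpha$ from it. The
proof consists of one energy estimate and one comparison of cost values, and
it needs no regularization theory.}

\section{Introduction}
This article concerns the approximation of the problem
\begin{equation}\tag{$\mathbb P_0$}\label{P0}
  \min_{u\in\Uad}J_0(u),\qquad
  J_0(u):=\frac12\norm{y(u)-y_d}^2_{L^2(I,L^2(\Omega))},
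\end{equation}
where $y(u)$ solves the heat equation with source $u(t)g_1(x)$ and $\Uad$ is
defined by bounds $a\le u\le b$. Controls of this form are called
\emph{located}. If the derivative of $J_0$ at a solution $\uopt_0$ is nonzero
at almost every time, then $\uopt_0$ switches between the two bounds and is
called \emph{bang-bang}. A \emph{measure condition} with an exponent $\kappa>0$
quantifies this property.

Conditions of this kind were used for elliptic problems in \cite{DeH12},
\cite{WW11}, and \cite{Wac15}. For parabolic problems without Tikhonov term,
see also \cite{BPV19} on time-optimal control and \cite{CMR19} on semilinear
equations.

Our starting point is the work of von Daniels and Hinze \cite{DaH20}. They add
the term $\frac\alpha2\norm{u}^2_{L^2(I)}$ to $J_0$ and combine variational
discretization \cite{Hin05} with linear finite elements and the
Crank--Nicolson type scheme of \cite{DHV15}. For regular data and under the
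measure condition on all of $I$, their main result \cite[Theorem~35]{DaH20}
bounds the error of the discrete control $\uopt_d$ by
\begin{multline}\label{E:old}
  \norm{\uopt_0-\uopt_d}^2_{L^2(I)}+\norm{\uopt_0-\uopt_d}_{L^1(I)}\\
  \le C\big(\alpha+h^2+k^2\max(1,C_{ab},\alpha^{\kappa/2-1})\big)^\kappa
  (1+d_0^\kappa).
\end{multline}
Here $\alpha>0$ is sufficiently small, $C_{ab}$ is the sum of the Lipschitz
constants of $a$ and $b$, and $d_0\ge0$ is bounded in terms of the data. If
$\kappa<1$, a second measure condition is imposed on the regularized problems.

Since $\uopt_0$ jumps in general, the proof of \eqref{E:old} passes through the
solution $\uopt_\alpha$ of the continuous regularized problem. It needs rates
for $\uopt_\alpha\to\uopt_0$, a bound on the growth of
$\partial_t\uopt_\alpha$, three time derivatives of the adjoint state, and four
stability, error, and superconvergence lemmas for the discrete equations. These
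ingredients are proved in \cite{Dan16} and \cite{Dan18}. We know of no other
route to \eqref{E:old} in the literature.

Our aim is to show that none of them is needed. Under weaker hypotheses
(Assumptions~\ref{A:reg} and~\ref{A:meas} below) we prove
\begin{equation}\label{E:new}
  \norm{\uopt_0-\uopt_d}^2_{L^2(I)}+\norm{\uopt_0-\uopt_d}_{L^1(I)}
  \le C(\alpha+h^2+k^2)^\kappa .
\end{equation}
This holds for all $\alpha\ge0$, for arbitrary time grids, for bounds in
$L^\infty(I)$, and without the second measure condition.

The key observation is that the discrete adjoint state converges with order
$h^2+k^2$, uniformly in time, for \emph{every} admissible control. We estimate
the state and adjoint equations together, with a test function that contains
the inverse discrete Laplacian. The consistency errors then involve only
$\nabla\partial_ty$ and $\nabla\partial_t^2p$, where \cite{DaH20} needs
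$\Delta\partial_ty$ and $\Delta\partial_t^2p$ for the state $y$ and the adjoint
state $p$. The hypothesis $g_1\in H^1_0(\Omega)$, which is already made in
\cite{DaH20}, bounds the former quantities without any derivative of the
control. We can therefore compare $\uopt_d$ directly with $\uopt_0$.

The tools are known. The test function is the one behind the inf-sup identities
of Urban and Patera \cite{UP14} and of Larsson and Molteni \cite{LM17}, and the
use of the Ritz projection goes back to Wheeler \cite{Whe73}. The extra
smoothness of the adjoint state was exploited for fixed $\alpha>0$ in
\cite{SV14} and \cite{DHV15}. The passage from a maximum norm bound for the
adjoint state at $\uopt_0$ to an $L^1$ bound for the control follows Deckelnick
and Hinze \cite{DeH12}. We prove all that we need of these ideas. Only textbook
facts are quoted: solvability of the heat equation, existence of optimal
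controls and their first order condition, $H^2$ regularity on convex domains,
and the $L^2$ error of the Ritz projection.

Section~2 states the continuous problem and derives the regularity we need.
Section~3 describes the discretization, estimates the adjoint state, and proves
\eqref{E:new}. The further results of \cite{DaH20} on state errors, distributed
controls, and source conditions are not treated here.

\section{The continuous problem}

\subsection{Setting and regularity}
Throughout, $\Omega\subset\mathbb R^d$ with $d\in\{2,3\}$ is a bounded convex
polygon or polyhedron, and $I:=(0,T)$ with $0<T<\infty$. We write
$(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of
$H:=L^2(\Omega)$. A subscript $I$ refers to $L^2(I,H)$, and a prime denotes the
time derivative. The spaces $V:=H^1_0(\Omega)$ and $D:=H^2(\Omega)\cap V$ carry
the norms $\norm{\nabla\cdot}$ and $\norm{\Delta\cdot}$. By convexity,
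$D=\{v\in V\mid\Delta v\in H\}$, and $\norm{\Delta\cdot}$ is equivalent to the
$H^2$ norm on $D$, see \cite[Chapter~3]{Gri85}.

Given $a,b\in L^\infty(I)$ with $a\le b$, we set
\[
  U:=L^2(I),\qquad \Uad:=\{u\in U\mid a\le u\le b\text{ a.e. in }I\}.
\]
The remaining data are the profile $g_1$, the initial value $y_0$, and the
desired state $y_d$.

\begin{assu}\label{A:reg}
We have $g_1\in V$, $y_0\in D$, and $y_d\in H^1(I,V)\cap W^{1,\infty}(I,H)$
with $y_d(T)\in D$.
\end{assu}

The control operator and its adjoint are $(Bu)(t):=u(t)g_1$ and
$(B^*v)(t)=(g_1,v(t))$. For $u\in U$, the state $y=y(u)$ and the adjoint state
$p=p(u)$ are the unique weak solutions in $L^2(I,V)\cap H^1(I,V^*)$ of
\begin{equation}\label{E:yp}
\begin{aligned}
  y'-\Delta y&=Bu, &\qquad y(0)&=y_0,\\
  -p'-\Delta p&=y-y_d, &\qquad p(T)&=0.
\end{aligned}
\end{equation}

\begin{lemm}[Regularity for bounded controls]\label{L:reg}
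Let Assumption~\ref{A:reg} hold. For $u\in\Uad$, the solutions of \eqref{E:yp}
satisfy
\[
  y,\ p'\in Z:=H^1(I,V)\cap C(\bar I,D)\qquad\text{and}\qquad
  p''\in L^\infty(I,H),
\]
with norms bounded independently of $u$.
\end{lemm}
\begin{proof}
Let $(\psi_j)$ be an orthonormal basis of $H$ of Dirichlet eigenfunctions of
$-\Delta$, with eigenvalues $\lambda_j>0$. With $v_j:=(v,\psi_j)$, the squared
norms of $V$ and $D$ are $\sum_j\lambda_jv_j^2$ and $\sum_j\lambda_j^2v_j^2$.
Put $f:=Bu\in L^2(I,V)$. We square $y_j'+\lambda_jy_j=f_j$, multiply by
$\lambda_j$, and integrate, which gives
\[
  \lambda_j^2y_j(t)^2+\int_0^t\lambda_j\abs{y_j'}^2\,ds
  \le\lambda_j^2y_j(0)^2+\int_0^T\lambda_jf_j^2\,ds
  \qquad\forall\,t\in\bar I.
\]
The right-hand sides add up to $\norm{\Delta y_0}^2+\norm{\nabla f}_I^2$. Hence
$\sum_jy_j\psi_j$ converges in $Z$, and the claim for $y$ follows.

For $r:=y-y_d$ we now know that $r'\in L^2(I,V)$ and $r(T)\in D$. The
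coefficients $p_j'=\lambda_jp_j-r_j$ lie in $H^1(I)$ and satisfy
\[
  -(p_j')'+\lambda_jp_j'=r_j',\qquad p_j'(T)=-r_j(T).
\]
The same argument, backward in time, thus bounds $p'$ in $Z$. Finally, each
term on the right of $p''=-\Delta p'-\Delta y-Bu+y_d'$ is bounded in
$L^\infty(I,H)$.
\end{proof}

\subsection{Bang-bang solutions}
Problem \eqref{P0} has a solution $\uopt_0$. With $\popt_0:=p(\uopt_0)$ and the
\emph{switching function} $q:=B^*\popt_0$, it satisfies
$(q,u-\uopt_0)_U\ge0$ for all $u\in\Uad$, see \cite[Chapter~1]{HPUU09}.
Therefore $\uopt_0=a$ a.e.\ on $\{q>0\}$ and $\uopt_0=b$ a.e.\ on $\{q<0\}$,
so that
\begin{equation}\label{E:sign}
  (q,u-\uopt_0)_U=\int_I\abs{q}\,\abs{u-\uopt_0}\,dt\qquad\forall\,u\in\Uad.
\end{equation}
The following condition implies that $\uopt_0$ is bang-bang.

\begin{assu}[Measure condition]\label{A:meas}
There are constants $\kappa>0$ and $C_\kappa\ge0$ with
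\[
  \meas\{t\in I\mid\abs{q(t)}\le\epsilon\}\le C_\kappa\epsilon^\kappa
  \qquad\forall\,\epsilon>0.
\]
\end{assu}

If this measure vanishes for some $\epsilon>0$, then every exponent is
admissible. As in \cite{DaH20}, we call this the case $\kappa=\infty$. In
formulas, $\kappa$ is always finite.

\section{The discrete problem}

\subsection{Discretization}
Let $0=t_0<\dots<t_M=T$ be any time grid, with intervals $I_m:=[t_{m-1},t_m)$
of maximal length $k$. Let $X_{h0}\subset V$ be the space of continuous
piecewise linear functions on a triangulation of $\Omega$ of mesh size $h$,
taken from a shape regular family. From now on, $C$ may depend on $\Omega$,
$T$, the data, the shape regularity, and the constants of
Assumption~\ref{A:meas} where it is used. It does not depend on $\alpha$ or
otherwise on the grids. We define
\begin{align*}
  Y_{kh}&:=\{\phi\in L^2(I,X_{h0})\mid\phi\text{ is constant on each }I_m\},\\
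  P_{kh}&:=\{v\in C(\bar I,X_{h0})\mid v\text{ is affine on each }I_m,\ v(T)=0\}.
\end{align*}

Three approximation operators will be used. The Ritz projection
$R_h:V\to X_{h0}$ is defined by $(\nabla(v-R_hv),\nabla\varphi)=0$ for all
$\varphi\in X_{h0}$. It satisfies
\begin{equation}\label{E:ritz}
  \norm{v-R_hv}\le Ch^2\norm{\Delta v}\qquad\forall\,v\in D,
\end{equation}
see \cite[Chapter~5]{BS08}. In time, $\Pi_k$ takes the mean value on each
$I_m$, and $\Ik$ is piecewise linear interpolation at the nodes $t_m$. Both
commute with $R_h$, and $(\Ik v)'=\Pi_kv'$. For $X\in\{H,V\}$ and
$s\in\{2,\infty\}$ we have
\begin{equation}\label{E:time}
\begin{aligned}
  \norm{v-\Pi_kv}_{L^s(I,X)}&\le k\norm{v'}_{L^s(I,X)},\\
  \norm{v-\Ik v}_{L^s(I,X)}&\le k^2\norm{v''}_{L^s(I,X)}.
\end{aligned}
\end{equation}
Indeed, if $f$ has mean zero on $I_m$ or vanishes at an endpoint, then
$\norm{f(t)}_X\le\int_{I_m}\norm{f'}_X$ on $I_m$. This applies to $v-\Pi_kv$,
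to $v-\Ik v$, and to $(v-\Ik v)'$.

The scheme is built on the bilinear form
\[
  A(\phi,v):=-(\phi,v')_I+(\nabla\phi,\nabla v)_I,
  \qquad\phi\in L^2(I,V),\ v\in H^1(I,V).
\]
The next lemma is our only stability result, compare \cite{UP14} and
\cite{LM17}.

\begin{lemm}[A pair of test functions]\label{L:test}
For $e\in P_{kh}$, define $z\in P_{kh}$ and $w\in Y_{kh}$ by
\begin{equation}\label{E:zw}
  (\nabla z(t),\nabla\varphi)=(e(t),\varphi)\quad
  \forall\,\varphi\in X_{h0},\ t\in\bar I,\qquad w:=\Pi_ke-z'.
\end{equation}
Then
\begin{equation}\label{E:ident}
  A(\phi,e)=(\nabla\phi,\nabla w)_I\quad\text{and}\quad A(\phi,z)=(\phi,w)_I
  \qquad\forall\,\phi\in Y_{kh},
\end{equation}
and
\begin{equation}\label{E:energy}
  \max\big(\norm{e}_{L^\infty(I,H)},\norm{\nabla z'}_I\big)\le\norm{\nabla w}_I.
\end{equation}
\end{lemm}
\begin{proof}
By \eqref{E:zw}, we have $A(\phi,e)=(\nabla\phi,\nabla(e-z'))_I$ and
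$A(\phi,z)=(\phi,e-z')_I$. Since $\phi$ is piecewise constant in time, $e$ may
be replaced by $\Pi_ke$ on the right-hand sides. This gives \eqref{E:ident}.

Next, $(\nabla z',\nabla\Pi_ke)=(e',\Pi_ke)$ has the same integral over each
time step as $(e',e)=\frac12\frac{d}{dt}\norm{e}^2$. Expanding the square and
using $e(T)=0$, we find
\[
  \int_{t_m}^T\norm{\nabla w}^2\,dt
  =\int_{t_m}^T\big(\norm{\nabla\Pi_ke}^2+\norm{\nabla z'}^2\big)\,dt
   +\norm{e(t_m)}^2,\qquad 0\le m\le M.
\]
As $\norm{e(t)}$ attains its maximum at a node, \eqref{E:energy} follows.
\end{proof}

\begin{defi}[Discrete state and adjoint state]\label{D:disc}
For $u\in U$, the functions $y_{kh}=y_{kh}(u)\in Y_{kh}$ and
$p_{kh}=p_{kh}(u)\in P_{kh}$ are determined by
\begin{align}
  A(y_{kh},v)&=(Bu,v)_I+(y_0,v(0)) &&\forall\,v\in P_{kh},\label{E:ykh}\\
  A(\phi,p_{kh})&=(y_{kh}-y_d,\phi)_I &&\forall\,\phi\in Y_{kh}.\label{E:pkh}
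\end{align}
\end{defi}

Both equations are uniquely solvable. The two spaces have the same dimension,
and if $A(\cdot,e)$ vanishes on $Y_{kh}$, then Lemma~\ref{L:test} gives $w=0$
and hence $e=0$.

This is the scheme of \cite[Definitions~19 and~20]{DaH20}. There, the
piecewise constant functions carry a separate value at $t=T$, the piecewise
linear ones are free at $T$, and $A$ contains the pairing of these two values.
Testing with the separate value forces $p_{kh}(T)=0$. Testing the state
equation with functions that vanish at $T$ gives \eqref{E:ykh}, and the value
$y_{kh}(T)$ does not enter the cost.

For $\alpha\ge0$, the variationally discretized problem is
\begin{equation}\tag{$\mathbb P_{kh}$}\label{Pkh}
  \min_{u\in\Uad}J_{kh}(u),\qquad
  J_{kh}(u):=\frac12\norm{y_{kh}(u)-y_d}_I^2+\frac\alpha2\norm{u}_U^2.
\end{equation}
It has a solution because $J_{kh}$ is convex and continuous and $\Uad$ is
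weakly compact. For $\alpha=0$ there may be several.

\subsection{An error estimate for the adjoint state}
We first fix the control and obtain second order convergence without assuming
that it is smooth.

\begin{theo}\label{T:adj}
Let Assumption~\ref{A:reg} hold. Then
\[
  \norm{p(u)-p_{kh}(u)}_{L^\infty(I,H)}\le C(h^2+k^2)\qquad\forall\,u\in\Uad,
\]
with $C$ independent of $u$.
\end{theo}
\begin{proof}
We omit the argument $u$. Integrating by parts in \eqref{E:yp} and subtracting
from \eqref{E:ykh} and \eqref{E:pkh}, we obtain
\begin{equation}\label{E:orth}
  A(y_{kh}-y,v)=0,\qquad A(\phi,p_{kh}-p)=(y_{kh}-y,\phi)_I
\end{equation}
for all $v\in P_{kh}$ and $\phi\in Y_{kh}$. Let $z$ and $w$ be the functions of
Lemma~\ref{L:test} for
\[
  e:=p_{kh}-\Ik R_hp\in P_{kh}.
\]
Then \eqref{E:ident} and \eqref{E:orth} give
\begin{equation}\label{E:split}
  \norm{\nabla w}_I^2=A(w,e)
  =\underbrace{(y_{kh}-y,w)_I}_{S_1}+\underbrace{A(w,p-\Ik R_hp)}_{S_2}.
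\end{equation}

The same two relations eliminate the discrete state from $S_1$, since
\[
  (y_{kh},w)_I=A(y_{kh},z)=A(y,z)=-(y,z')_I+(\nabla y,\nabla z)_I.
\]
We subtract $(y,w)_I=(y,\Pi_ke)_I-(y,z')_I$. By the definitions of $R_h$ and
$z$, we have $(\nabla y,\nabla\Pi_kz)_I=(R_hy,\Pi_ke)_I$, and $z-\Pi_kz$ has
mean zero on each time step. Therefore
\begin{align*}
  S_1&=(\nabla y,\nabla z)_I-(y,\Pi_ke)_I\\
     &=(\nabla(y-\Pi_ky),\nabla(z-\Pi_kz))_I+(R_hy-y,\Pi_ke)_I.
\end{align*}
In $S_2$ we use $(\Ik R_hp)'=\Pi_kR_hp'$. Since $w\in Y_{kh}$, we may drop
$\Pi_k$ in the first term of $A$ and $R_h$ in the second, so that
\[
  S_2=(R_hp'-p',w)_I+(\nabla(p-\Ik p),\nabla w)_I.
\]

We apply \eqref{E:ritz} and \eqref{E:time} to these four terms and get
\begin{align*}
  \norm{\nabla w}_I^2
  &\le k^2\norm{\nabla y'}_I\norm{\nabla z'}_I
      +Ch^2\norm{\Delta y}_I\norm{e}_I\\
  &\quad+Ch^2\norm{\Delta p'}_I\norm{w}_I
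      +k^2\norm{\nabla p''}_I\norm{\nabla w}_I.
\end{align*}
In each product, the first norm is bounded by Lemma~\ref{L:reg}. The second is
at most $C\norm{\nabla w}_I$, by \eqref{E:energy} or Poincar\'e's inequality.
Hence
\[
  \norm{e}_{L^\infty(I,H)}\le\norm{\nabla w}_I\le C(h^2+k^2).
\]

It remains to write $p-p_{kh}=(p-\Ik p)+\Ik(p-R_hp)-e$. In $L^\infty(I,H)$, the
first two terms are bounded by $k^2\norm{p''}_{L^\infty(I,H)}$ and
$Ch^2\max_t\norm{\Delta p(t)}$. Since $p(t)=-\int_t^Tp'\,ds$,
Lemma~\ref{L:reg} controls both norms.
\end{proof}

\subsection{Robust estimates for bang-bang controls}
Theorem~\ref{T:adj} applies to the control $\uopt_0$ itself. This leads to the
main result.

\begin{theo}\label{T:main}
Let Assumptions~\ref{A:reg} and~\ref{A:meas} hold. For every $\alpha\ge0$ and
every solution $\uopt_d$ of \eqref{Pkh}, we have
\[
  \norm{\uopt_0-\uopt_d}_U^2+\norm{\uopt_0-\uopt_d}_{L^1(I)}
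  \le C(\alpha+h^2+k^2)^\kappa.
\]
In the case $\kappa=\infty$, we have $\uopt_d=\uopt_0$ whenever
$\alpha+h^2+k^2$ is sufficiently small.
\end{theo}
\begin{proof}
Put $v:=\uopt_d-\uopt_0$ and $\eta:=y_{kh}(\uopt_d)-y_{kh}(\uopt_0)$. By
\eqref{E:pkh} and \eqref{E:ykh},
\[
  (y_{kh}(\uopt_0)-y_d,\eta)_I=A(\eta,p_{kh}(\uopt_0))
  =(B^*p_{kh}(\uopt_0),v)_U.
\]
Expanding the squares in $J_{kh}$ therefore gives
\begin{align*}
  0&\ge J_{kh}(\uopt_d)-J_{kh}(\uopt_0)\\
   &=(B^*p_{kh}(\uopt_0)+\alpha\uopt_0,v)_U
     +\frac12\norm{\eta}_I^2+\frac\alpha2\norm{v}_U^2.
\end{align*}
By Theorem~\ref{T:adj} and the boundedness of $\uopt_0$, there is a constant
$C_1>0$ with
\[
  \norm{B^*p_{kh}(\uopt_0)+\alpha\uopt_0-q}_{L^\infty(I)}
  \le\delta:=C_1(\alpha+h^2+k^2).
\]
Together with \eqref{E:sign}, this yields
\begin{equation}\label{E:basic}
  \int_I\abs{q}\,\abs{v}\,dt+\frac12\norm{\eta}_I^2\le\delta\norm{v}_{L^1(I)}.
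\end{equation}

Let $E:=\{t\in I\mid\abs{q(t)}\le2\delta\}$. The left-hand side of
\eqref{E:basic} is at least $2\delta\norm{v}_{L^1(I\setminus E)}$. So at least
half of the $L^1$ norm of $v$ is carried by $E$, and
\[
  \norm{v}_{L^1(I)}\le2\norm{v}_{L^1(E)}\le2\norm{b-a}_{L^\infty(I)}\meas(E).
\]
Assumption~\ref{A:meas} gives $\meas(E)\le C_\kappa(2\delta)^\kappa$, and in
the case $\kappa=\infty$ we have $\meas(E)=0$ for small $\delta$. The
inequality $\norm{v}_U^2\le\norm{b-a}_{L^\infty(I)}\norm{v}_{L^1(I)}$ completes
the proof.
\end{proof}

\begin{rema}\label{R:compare}
Theorem~\ref{T:main} contains \cite[Theorem~35]{DaH20}. The standing hypothesis
\cite[Assumption~7]{DaH20} includes $g_1,y_0,\Delta y_0\in V$ and
$y_d\in H^2(I,H)\cap H^1(I,D)$, so it implies Assumption~\ref{A:reg}.
Assumption~\ref{A:meas} is the measure condition required in that theorem.
Finally, the maximum and the factor $1+d_0^\kappa$ in \eqref{E:old} are both at
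least one, so \eqref{E:new} implies \eqref{E:old}.
\end{rema}

Table~\ref{tab:coupling} compares the resulting parameter choices. For
$\kappa=1$, an $L^1$ error of order $h^2$ is now guaranteed with $O(h^{-1})$
time steps, where \eqref{E:old} asks for $O(h^{-3/2})$.

\begin{table}[hbt]
\centering
\begin{tabular}{c|c|c|c}
\hline
estimate & coupling & order of the $L^1$ bound & range\\
\hline
\eqref{E:old} & $\alpha=h^2=k^{4/(4-\kappa)}$
  & $h^{2\kappa}=k^{4\kappa/(4-\kappa)}$ & $\kappa<2$\\
\eqref{E:old} & $\alpha=h^2=k^2$ & $h^{2\kappa}=k^{2\kappa}$ & $\kappa\ge2$\\
\eqref{E:new} & $0\le\alpha\le h^2=k^2$ & $h^{2\kappa}=k^{2\kappa}$
  & $\kappa>0$\\
\hline
\end{tabular}
\caption{Parameter choices from \cite{DaH20} and from Theorem~\ref{T:main}.}
\label{tab:coupling}
\end{table}

The negative power of $\alpha$ also disappears from the estimate of the optimal
adjoint state in \cite[Corollary~36]{DaH20}.

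\begin{coro}\label{C:adj}
Under the hypotheses of Theorem~\ref{T:main}, the function
$\popt_d:=p_{kh}(\uopt_d)$ satisfies
\[
  \norm{\popt_0-\popt_d}_{L^\infty(I,H)}
  \le C(h^2+k^2)+C(\alpha+h^2+k^2)^{\max(\kappa,\frac{1+\kappa}2)}.
\]
\end{coro}
\begin{proof}
We keep $v$, $\eta$, and $\delta$ from the previous proof and apply
Lemma~\ref{L:test} to $e:=\popt_d-p_{kh}(\uopt_0)$. From
$\norm{\nabla w}_I^2=A(w,e)=(\eta,w)_I$ we get
$\norm{e}_{L^\infty(I,H)}\le C\norm{\eta}_I$. Consequently,
\[
  \norm{\eta}_I^2=A(\eta,e)=(Bv,e)_I\le C\norm{v}_{L^1(I)}\norm{\eta}_I,
\]
and Theorem~\ref{T:main} gives $\norm{\eta}_I\le C\delta^\kappa$. Combined with
\eqref{E:basic}, it also gives $\norm{\eta}_I\le C\delta^{(1+\kappa)/2}$. Both
bounds carry over to $e$, and Theorem~\ref{T:adj} estimates the remaining term
$\popt_0-p_{kh}(\uopt_0)$.
\end{proof}

\end{document}
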